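\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,times}
\usepackage[margin=1.08in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\game}{\mathfrak{g}}
\newcommand{\acc}{\mathsf{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assu}{Assumption}
\newtheorem{claim}{Claim}

\title{\textbf{The Regret Rate of Linear Contextual Bandits with Graph-Structured Side Observations Is Uncomputable}}
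\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which graph parameter measures the value of side observations in adversarial linear contextual bandits with $K$ actions, dimension $d$ and horizon $T$. Wang et al.\ gave regret bounds in terms of the independence number $\alpha(G)$, assuming an oracle that supplies extra observations. We show that without the oracle no computable parameter gives the regret uniformly in the dimension. We turn any Turing machine into a family of undirected feedback graphs. If the machine runs forever, the minimax regret is $\mathcal{O}(\sqrt{\alpha(G)dT\log K})$ in every dimension. If it halts, the minimax regret is at least $K^{c}\sqrt{\alpha(G)dT}$ in all large dimensions, where $c>0$ is computed from the machine. This holds for a fixed graph at a horizon proportional to $d$, and at all large horizons when sparse random edges are added in each round. The best graph-dependent constant in the regret bound therefore cannot be approximated within any computable factor $K^{o(1)}$. The proof relates regret to the entangled value of a nonlocal game and applies $\mathsf{MIP}^*=\mathsf{RE}$. In contrast, for contexts with independent bounded coordinates, our algorithm \texttt{EXP3-LGC-C} has regret $\widetilde{\mathcal{O}}(\sqrt{(K+\alpha(G)d)T})$ on every undirected graph without an oracle.
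\end{abstract}

\section{Introduction}
\label{sec:intro}
The multi-armed bandit is the basic model of sequential decisions under partial feedback. Two of its extensions are well understood separately. In \emph{graphical bandits}, playing an action also reveals the losses of its neighbors in a graph $G$, and the minimax regret is $\widetilde\Theta(\sqrt{\alpha(G)T})$ \cite{MS11,ACDK15,ACG17}. In \emph{adversarial linear contextual bandits}, the loss of each of $K$ actions is linear in an i.i.d.\ context in $\R^d$, and regret $\widetilde{\mathcal O}(\sqrt{KdT})$ is attainable \cite{NO20}.

Wang, Li, Zhou, Giannakis, Varshney and Zhao \cite{W21} combined the two models, motivated by marketing in social networks. The natural guess for the combined rate is $\sqrt{\alpha(G)dT}$, and they give bounds of this type. Their algorithms need an \emph{extra observation oracle}, which reports the losses of the observed actions at a second, independent context. They introduce the oracle mainly for the sake of the analysis, and they leave tight lower bounds open. Behind both points lies one question: how much are side observations worth in the presence of linear contexts, and which parameter of the graph measures it?

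We show that this question has no computable answer. A side observation of action $j$ at context $x$ measures the loss vector of $j$ only in the direction $x$. Suppose that adjacent actions are worth playing on contexts that span orthogonal subspaces. Then the side observations are useless. An assignment of orthogonal subspaces to adjacent vertices is also what a perfect entangled strategy in a nonlocal game provides. We prove a robust converse: if the game has no good entangled strategy, then side observations help under \emph{every} context distribution in \emph{every} dimension. The bandit problem itself is entirely classical. Our contributions are as follows.
\begin{itemize}
\item It is undecidable whether the rate $\sqrt{\alpha(G)dT\log K}$ is attainable on a given feedback structure, even under the promise that otherwise it fails by a power of $K$ (Theorem~\ref{thm:main}).
\item No computable parameter can replace $\alpha(G)$. For a graph with random extra edges, the best constant in a bound $C\sqrt{dT}$ cannot be approximated within any computable factor $K^{o(1)}$. For a fixed graph, the same holds for the best constant in $Cd^{1/2-\epsilon}T^{1/2+\epsilon}$, for every rational $\epsilon\in(0,1/6)$ (Corollary~\ref{cor:main}).
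\item The reduction rests on two dimension-free statements. Perfect entangled strategies give regret lower bounds (Lemma~\ref{lem:lower}). Large estimation variance in the bandit problem can be rounded to an entangled strategy (Lemma~\ref{lem:round}).
\item For contexts with independent bounded coordinates, the headline rate of \cite{W21} is attainable up to logarithms without the oracle (Theorem~\ref{thm:product}).
\end{itemize}

Section~\ref{sec:rw} reviews earlier work and Section~\ref{sec:setting} fixes the model. Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:red} presents the reduction, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\textbf{Notation.} We write $\Id$ for the identity matrix, $\preceq$ for the positive semidefinite order, and $\mN(i)$ for the set consisting of vertex $i$ and its neighbors. Projections are orthogonal and logarithms are natural.

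\section{Related work}
\label{sec:rw}
\textbf{Contextual bandits:} Neu and Olkhovskaya \cite{NO20} introduced the adversarial linear model with i.i.d.\ contexts. We use their policy-weighted covariance estimator and their idea of analyzing each context separately. Subtracting a bonus to offset the bias of an estimator is also a known device; see, e.g., \cite{LWZ23}.

\textbf{Graphical bandits:} Without contexts, the regret is described up to logarithms by independence and domination numbers, both for fixed graphs \cite{MS11,ACDK15} and for graphs whose edges appear at random \cite{EFHC22}. Koc\'ak and Carpentier \cite{KC23} refine the picture at moderate horizons. These descriptions are all computable.

\textbf{Graphical contextual bandits:} The closest work is \cite{W21}, whose headline rate for undirected graphs is $\sqrt{(K+\alpha(G)d)T\log K}$. In its detailed form, the term $K$ is multiplied by a conditioning parameter of the contexts. We do not use the bounds of that paper. Singh et al.\ \cite{SLLS20} study a stochastic version. Zhang et al.\ \cite{Z23} obtain independence-number bounds by reduction to online regression. With one vector per action the usual regression bound is of order $Kd$, so $K$ remains. Wen, Han and Zhou \cite{WHZ24} show that with cross-learning between many contexts the maximum acyclic subgraph number replaces $\alpha(G)$. On undirected graphs these two numbers coincide.

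\textbf{Undecidability and nonlocal games:} Learnability can be independent of the axioms of set theory, in statistical learning \cite{BHMSY19} and in bandits \cite{HY23}. Those results concern uncountable domains, whereas our input is a finite graph. Brukhim et al.\ \cite{BPDS25} prove computational hardness for structured bandits. Our source of undecidability is $\mathsf{MIP}^*=\mathsf{RE}$ \cite{JNVWY20}. The graph of a game goes back to \cite{FGLSS96}, and its relation to perfect entangled strategies to \cite{MRV16}. Man\v{c}inska, Spaas and Spirig \cite{MSS25} use it to prove that independent set games are $\mathsf{RE}$-complete, by rounding nearly perfect projective strategies. Our rounding starts from arbitrary positive semidefinite matrices and works at small values. Related uncomputability results have recently appeared for quantum channels \cite{BMZ26} and Gaussian networks \cite{Gauss26}.

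\section{Preliminaries}
\label{sec:setting}
Let $G$ be an undirected graph on the action set $V=\{1,\dots,K\}$, where $K\ge2$, and let $\lambda\in[0,1]$. In round $t$, the adversary chooses loss vectors $\theta_{i,t}\in\R^d$, which define losses $\ell_t(x,i)=\ip{x}{\theta_{i,t}}$. The agent sees a context $X_t$, plays $I_t\in V$ and incurs $\ell_t(X_t,I_t)$. The feedback graph $G_t$ is obtained from $G$ by adding each missing edge with probability $\lambda$, independently of everything else. The agent then sees $G_t$ and the losses $\ell_t(X_t,i)$ for $i\in S_t$, where $S_t$ consists of $I_t$ and its neighbors in $G_t$. The case $\lambda=0$ is that of a fixed graph. There is no extra observation oracle.

\begin{assu}[i.i.d.\ contexts]
Each $X_t$ is drawn from a known distribution $\mD$ with bounded support, independently of the past and of the current loss vectors.
\end{assu}
\begin{assu}[nonoblivious adversary]
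The loss vectors may be random and may depend on the past. They satisfy $|\ell_t(x,i)|\le1$ on the support of $\mD$.
\end{assu}

We write $\E_t$ for expectation given the past and the current loss vectors. After restricting to the span of the support, we may assume that $\Sigma=\E[X_tX_t^\top]$ is invertible. As in \cite{NO20,W21}, the regret is
\[
\mR_T=\sup_{\pi:\R^d\to V}\E\Big[\sum_{t=1}^T\ell_t(X_t,I_t)-\ell_t(X_t,\pi(X_t))\Big].
\]
The agent knows $G,\lambda,\mD$ and $T$. The minimax regret is
\[
\mR^*(G,\lambda,d,T)=\sup_{\mD}\ \inf_{\text{agent}}\ \sup_{\text{adversary}}\mR_T.
\]

\begin{definition}[Games]
A \textbf{game} $\game$ consists of finite sets $\mQ$ of questions and $\mA$ of answers, and a predicate $\acc(x,y,a,b)\in\{0,1\}$ with $\acc(x,x,a,b)=\ind\{a=b\}$. Two players receive independent uniform questions $x,y\in\mQ$. The \textbf{entangled value} is
\[
\val^*(\game)=\sup\ \E_{x,y}\sum_{a,b}\acc(x,y,a,b)\,\psi^*(A_{xa}\otimes B_{yb})\psi .
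\]
The supremum is over finite-dimensional unit vectors $\psi$ and positive semidefinite matrices with $\sum_aA_{xa}=\Id$ and $\sum_bB_{yb}=\Id$. The repetition $\game^k$ plays $k$ independent copies and accepts if all of them accept.
\end{definition}

\begin{definition}[Game graph]
The graph $H(\game)$ has vertex set $\mQ\times\mA$. Vertices $(x,a)$ and $(y,b)$ are adjacent if $\acc(x,y,a,b)=0$ or $\acc(y,x,b,a)=0$. The game has \textbf{perfect projections} if there are projections $E_{xa}$ on some $\R^r$, $r\geq1$, with $\sum_aE_{xa}=\Id$ for all $x$, and $E_{xa}E_{yb}=0$ for all adjacent pairs.
\end{definition}

Each set $\{x\}\times\mA$ is a clique of $H(\game)$.

\section{The \texttt{EXP3-LGC-C} algorithm}
\label{sec:alg}
Algorithm~\ref{alg} is exponential weights with a \textbf{C}lipped loss estimator. Let $w_{ij}=1$ if $j\in\mN(i)$ and $w_{ij}=\lambda$ otherwise. This is the probability of observing $i$ when $j$ is played. We run the algorithm only when $\lambda>0$, or when $\gamma\,\nu(\mN(i))>0$ for all $i$. All matrices $\Sigma_{i,t}$ below are then invertible. We treat expectations under the known distribution $\mD$ as exactly available.

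\begin{algorithm}[htb]
\caption{\texttt{EXP3-LGC-C}}
\label{alg}
\textbf{Input:} Learning rate $\eta\in(0,1]$, exploration rate $\gamma\in[0,1/2]$, distribution $\nu$ on $V$.\\
\textbf{For} $t=1,\dots,T$, \textbf{do:}
\begin{enumerate}
\item Define $p_t(i|x)\propto\exp\big(-\eta\sum_{s<t}\hat\ell_s(x,i)\big)$ and $\pi_t(i|x)=(1-\gamma)p_t(i|x)+\gamma\nu(i)$.
\item Observe $X_t$, play $I_t\sim\pi_t(\cdot|X_t)$, and observe the losses of the actions in $S_t$.
\item With $q_t(i|x)=\sum_jw_{ij}\pi_t(j|x)$, set
\[
\Sigma_{i,t}=\E_{X\sim\mD}[q_t(i|X)XX^\top],\qquad
\hat\theta_{i,t}=\ind\{i\in S_t\}\,\Sigma_{i,t}^{-1}X_t\,\ell_t(X_t,i).
\]
\item With $v_t(x,i)=x^\top\Sigma_{i,t}^{-1}x$, define
\[
\hat\ell_t(x,i)=\begin{cases}
\max\big\{\ip{x}{\hat\theta_{i,t}},-\tfrac1{2\eta}\big\}-\tfrac\eta2v_t(x,i)&\text{if }\eta v_t(x,i)\le1,\\
-1&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\textbf{End For}
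\end{algorithm}

The linear estimate $\ip{x}{\hat\theta_{i,t}}$ can be very negative. Clipping it and subtracting a bonus gives an optimistic estimator with a controlled exponential moment.

\begin{claim}
\label{claim:est}
For all $i,t$ and all $x$ in the support of $\mD$,
\[
\E_t[\hat\ell_t(x,i)]\le\ell_t(x,i)\qquad\text{and}\qquad
\E_t\big[e^{-\eta\hat\ell_t(x,i)}\big]\le1-\eta\ell_t(x,i)+3\eta^2v_t(x,i).
\]
\end{claim}

\subsection{Regret analysis for \texttt{EXP3-LGC-C}}
For $\rho\in(0,1]$, define
\begin{equation}
\label{eq:kappa}
\kappa_\rho(G)=\sup\ \frac1d\sum_{i\in V}\tr\Big(P_i\Big(\rho\Id+\sum_{j\in\mN(i)}P_j\Big)^{-1}\Big),
\end{equation}
where the supremum is over all $d$ and all real $d\times d$ matrices $P_i\succeq0$ with $\sum_iP_i\preceq\Id$. For $d=1$, this is the usual variance term of graphical bandits, which is at most $\alpha(G)$ \cite{MS11,ACG17}.

Matrix inversion reverses the order $\preceq$. Hence the vertices of any clique contribute at most $1$ to \eqref{eq:kappa}. For the same reason, if $s\in(0,1]$ and $H$ is obtained from $G$ by deleting $l$ vertices, then
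\begin{equation}
\label{eq:basic}
\kappa_\rho(G)\le1/\rho,\qquad
\kappa_\rho(G)\le\kappa_{s\rho}(G)\le\kappa_\rho(G)/s,\qquad
\kappa_\rho(G)\le\kappa_\rho(H)+l .
\end{equation}
Taking $P_1=\Id$ shows that $\kappa_\rho(G)\ge1/2$.

\begin{theorem}
\label{thm:upper}
The following bounds hold for all $d$ and $T$.
\begin{enumerate}
\item[(a)] If $\lambda>0$, then $\mR^*(G,\lambda,d,T)\le5\sqrt{\kappa_\lambda(G)\,dT\log K}$.
\item[(b)] If some vertex of $G$ is adjacent to all others, then $\mR^*(G,0,d,T)\le\rho T+5\sqrt{\kappa_\rho(G)\,dT\log K}$ for every $\rho\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:product}
Suppose that the coordinates of $X\sim\mD$ are independent, and that each lies within $B$ standard deviations of its mean. For every undirected graph $G$ and every $\lambda$, \textup{\texttt{EXP3-LGC-C}} with an added constant feature and suitable parameters satisfies
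\[
\mR_T=\mathcal O\Big(\sqrt{\big(K\log(KT)+\alpha(G)d\big)T\log K}\Big).
\]
The implied constant depends only on $B$.
\end{theorem}

Both theorems follow from the next lemma.

\begin{lemma}
\label{lem:regret}
With $P_{i,t}=\E_{X\sim\mD}[p_t(i|X)XX^\top]$, the regret of \textup{\texttt{EXP3-LGC-C}} satisfies
\[
\mR_T\le\frac{\log K}{\eta}+2\gamma T+3\eta\,\E\Big[\sum_{t=1}^T\sum_{i\in V}\tr\big(P_{i,t}\Sigma_{i,t}^{-1}\big)\Big].
\]
\end{lemma}

\subsection{Discussion}
Theorem~\ref{thm:upper} has no factor $\log d$ or $\log T$ and no dependence on the conditioning of $\Sigma$. The reduction needs this, because it has no control over the dimension. Theorem~\ref{thm:product} covers the Bernoulli contexts used in the experiments of \cite{W21}.

The oracle of \cite{W21} observes an action at a context independent of the decision, so the covariance of its observations is a scalar multiple of $\Sigma$. Independent coordinates keep $\Sigma_{i,t}$ above such a multiple in all but a few directions. For general contexts, the matrices $P_{i,t}$ need not commute, and the next section exploits this.

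\section{The reduction from the halting problem}
\label{sec:red}
We start from the following consequence of $\mathsf{MIP}^*=\mathsf{RE}$ and parallel repetition.

\begin{claim}
\label{claim:game}
From a Turing machine $M$ one can compute a game $\game$ and a rational $b\in(0,1)$ with the following properties. For $k\ge1$, let $m=|\mQ|^k$ and $\omega=(1-b)^k$.
\begin{enumerate}
\item[(i)] We have $\omega\ge1/m$ and $\alpha(H(\game^k))\le\omega m$.
\item[(ii)] If $M$ halts, then $\game^k$ has perfect projections.
\item[(iii)] If $M$ does not halt, then $\val^*(\game^k)\le\omega$.
\end{enumerate}
\end{claim}

Put $\delta=\omega^{1/10}$ and $n=\lceil\delta m\rceil$. The feedback graph $G=G(M,k)$ is built from $H(\game^k)$ in two steps. First add $n$ isolated vertices. Then add one vertex adjacent to all others. Let $c=b/(40|\mQ||\mA|)$, which does not depend on $k$. The graph $G$ and the numbers $m$ and $c$ are computable from $M$ and $k$.

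\subsection{Regret analysis for the reduction}

\begin{theorem}
\label{thm:main}
Let $k\ge400/b$, and let $G=G(M,k)$ have $K$ vertices.
\begin{enumerate}
\item[(a)] If $M$ does not halt, then for every $d$,
\[
\mR^*(G,\lambda,d,T)\le18\sqrt{\alpha(G)\,dT\log K}.
\]
This holds for $\lambda=1/m$ and all $T$, and for $\lambda=0$ and all $T\le m^3d$.
\item[(b)] If $M$ halts, then there is $d_0$ such that for all $d\ge d_0$, $T\ge m^3d$ and $\lambda\in\{0,1/m\}$,
\[
\mR^*(G,\lambda,d,T)\ge K^c\sqrt{\alpha(G)\,dT}.
\]
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. The first turns projections into a hard bandit instance.

\begin{lemma}
\label{lem:lower}
Let $G$ be any undirected graph and $m\ge1$ an integer. Let $(E_i)_{i\in V}$ be projections on $\R^{r_0}$ with $\sum_iE_i=m\Id$ and $E_iE_j=0$ for adjacent $i,j$. Suppose some vertex $o$ has $E_j=0$ for all $j\in\mN(o)$. Then for $\lambda\le1/m$, $d\ge2(K+r_0)$ and $T\ge m^3d$,
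\[
\mR^*(G,\lambda,d,T)\ge\sqrt{mdT}/3072 .
\]
\end{lemma}

The second shows that the variance term is small unless the game has a good entangled strategy. The bound depends on neither the dimension nor the number of answers.

\begin{lemma}
\label{lem:round}
Let $\game$ be any game with $m$ questions, and let $\omega\ge\max\{\val^*(\game),1/m\}$. Then
\[
\kappa_{1/m}(H(\game))\le9m\,\omega^{1/5}.
\]
\end{lemma}

Theorem~\ref{thm:main} also rules out every computable substitute for $\alpha(G)$. Define the best constants
\[
\Gamma(G,\lambda)=\sup_{d,T}\frac{\mR^*(G,\lambda,d,T)}{\sqrt{dT}},\qquad
\Gamma_\beta(G)=\sup_{d,T}\frac{\mR^*(G,0,d,T)}{d^{1-\beta}T^\beta}.
\]
Both are finite for $\beta\in[1/2,1]$, since $\mR^*\le2T$ and Lemma~\ref{lem:regret} gives $\mR^*=\mathcal O(\sqrt{KdT\log K})$.

\begin{corollary}
\label{cor:main}
Let $\phi:\mathbb N\to\mathbb N$ be computable with $\phi(K)=K^{o(1)}$.
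\begin{enumerate}
\item[(a)] No algorithm, given an undirected graph $G$ and a rational $\lambda$, outputs a number between $\Gamma(G,\lambda)$ and $\phi(K)\Gamma(G,\lambda)$. The same holds if $\sup_{d,T}$ is replaced by $\limsup_{d\to\infty}\limsup_{T\to\infty}$.
\item[(b)] Fix a rational $\beta\in(1/2,2/3)$. No algorithm, given an undirected graph $G$, outputs a number between $\Gamma_\beta(G)$ and $\phi(K)\Gamma_\beta(G)$.
\end{enumerate}
\end{corollary}

\subsection{Discussion}
The hard instances are simple in most respects. Their loss vectors are i.i.d.\ over time, so the results also hold for stochastic losses. Their contexts take finitely many values, all of norm $\sqrt2$. For large $d$, the nonzero eigenvalues of $\Sigma$ are at least $1/d$, which is the best possible order of conditioning.

Let $M$ search for a contradiction in ZFC, and take $k$ so large that the two conclusions of Theorem~\ref{thm:main} are incompatible. If ZFC is consistent, then the regret bound in part (a) is true for this particular graph. By G\"odel's second incompleteness theorem, it cannot be proved in ZFC.

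\begin{remark}
\normalfont Corollary~\ref{cor:main} concerns constants that are uniform in $d$ and $T$. The dimension $d_0$ can be enormous, so the corollary does not exclude computable estimates that lose a factor such as $\log(dT)$. Such factors do not rescue $\alpha(G)$, however. If $\game$ is the magic square game of Appendix~\ref{pf:game}, then Lemma~\ref{lem:lower} applies with $r_0=2\cdot4^k$. The conclusion of Theorem~\ref{thm:main}(b) then holds with $d$ and $T$ polynomial in $K$.
\end{remark}

\section{Conclusion}
\label{sec:con}
Without an extra observation oracle, the value of side observations in linear contextual bandits encodes the entangled value of nonlocal games. No computable graph parameter describes it uniformly in the dimension. The independence number remains useful under assumptions on the contexts, such as independent coordinates.

Two questions remain open. Corollary~\ref{cor:main} does not cover the endpoint $\Gamma(G,0)$, where the graph is fixed and the exponent is exactly $1/2$. We also do not know whether the exponent $c$ in Theorem~\ref{thm:main} can be made an absolute constant.

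\newpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proofs in Section~\ref{sec:alg}}

\subsection{Proof of Claim~\ref{claim:est}}
\begin{proof}
We drop the arguments $(x,i)$ and the index $t$. If $\eta v>1$, then $\hat\ell=-1\le\ell$, and
\[
e^\eta\le1+2\eta\le1-\eta\ell+3\eta\le1-\eta\ell+3\eta^2v.
\]

Now let $\eta v\le1$ and put $Z=\ip{x}{\hat\theta_{i,t}}$. Since $\E_t[\ind\{i\in S_t\}X_tX_t^\top]=\Sigma_{i,t}$ and the losses lie in $[-1,1]$, we have $\E_tZ=\ell$ and $\E_tZ^2\le v$. For every real $Z$,
\[
0\le\max\{Z,-1/(2\eta)\}-Z\le\eta Z^2/2 .
\]
Therefore $\ell-\eta v/2\le\E_t\hat\ell\le\ell$. Also $\eta\hat\ell\ge-1$ and $\E_t\hat\ell^2\le2v+\eta^2v^2/2\le5v/2$. The second inequality of the claim now follows from $e^{-u}\le1-u+u^2$, which is valid for $u\ge-1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regret}}
\begin{proof}
Fix a policy $\pi$ and a point $x$ in the support of $\mD$. Let $W_t=\sum_i\exp(-\eta\sum_{s<t}\hat\ell_s(x,i))$. By $\log u\le u-1$ and Claim~\ref{claim:est},
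\[
\E_t\log\frac{W_{t+1}}{W_t}\le\sum_ip_t(i|x)\big(-\eta\ell_t(x,i)+3\eta^2v_t(x,i)\big).
\]
On the other hand, $\log(W_{T+1}/W_1)\ge-\eta\sum_t\hat\ell_t(x,\pi(x))-\log K$. Taking expectations and using the first part of Claim~\ref{claim:est} gives
\[
\E\sum_t\Big(\sum_ip_t(i|x)\ell_t(x,i)-\ell_t(x,\pi(x))\Big)\le\frac{\log K}\eta+3\eta\,\E\sum_{t,i}p_t(i|x)v_t(x,i).
\]
Integrate over $x\sim\mD$. Because $X_t$ is independent of the functions $p_t$ and $\ell_t$, the left side equals the same expression with $X_t$ in place of $x$ in the $t$-th term. On the right side, $p_t(i|x)v_t(x,i)$ integrates to $\tr(P_{i,t}\Sigma_{i,t}^{-1})$. Playing $\pi_t$ instead of $p_t$ costs at most $2\gamma$ per round.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
For (a), take $\gamma=0$ and put $\rho=\lambda$. For (b), take $\gamma=\rho/2$ and let $\nu$ be the point mass at the vertex adjacent to all others. In both cases,
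\[
\Sigma_{i,t}\succeq\frac12\Big(\rho\Sigma+\sum_{j\in\mN(i)}P_{j,t}\Big),\qquad\sum_iP_{i,t}=\Sigma .
\]
Write $\kappa=\kappa_\rho(G)$. Applying \eqref{eq:kappa} to the matrices $\Sigma^{-1/2}P_{i,t}\Sigma^{-1/2}$ gives $\sum_i\tr(P_{i,t}\Sigma_{i,t}^{-1})\le2\kappa d$. With $\eta=\sqrt{\log K/(6\kappa dT)}$, Lemma~\ref{lem:regret} yields
\[
\mR_T\le2\gamma T+2\sqrt{6\kappa dT\log K}.
\]
If this $\eta$ exceeds $1$, then $\kappa\ge1/2$ implies that the claimed bound exceeds the trivial bound $2T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:product}}
\begin{proof}
Let $\xi$ be the vector of standardized nonconstant coordinates of $X$. The losses are linear in $\bar X=(1,\xi)$, and $\|\bar X\|_2^2\le1+B^2d$. Run the algorithm on $\bar X$, with $\nu$ uniform and $\gamma=1/(2T)$. By the Hanson--Wright inequality \cite{RV13}, there is $c_B>0$ such that every projection $\Pi$ of rank $r$ satisfies
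\[
\Pr(\|\Pi\xi\|_2^2<r/2)\le2e^{-c_Br}.
\]

Fix $t$. Let $\bar p_i$ and $\bar q_i$ be the averages of $p_t(i|\cdot)$ and $q_t(i|\cdot)$ over the context. Then $\bar q_i\ge1/(2KT)$ and $\bar q_i\ge\frac12\sum_{j\in\mN(i)}\bar p_j$.

Let $W$ be spanned by the eigenvectors of $\Sigma_{i,t}$ with eigenvalue below $\bar q_i/4$. Let $\Pi$ project onto the vectors of $W$ whose first coordinate is zero, so that its rank $r$ is at least $\dim W-1$. If $2e^{-c_Br}\le\bar q_i/2$, then $r\geq1$ and
\[
\tr(\Pi\Sigma_{i,t})=\E\big[q_t(i|\bar X)\|\Pi\bar X\|_2^2\big]\ge\frac r2\big(\bar q_i-2e^{-c_Br}\big)\ge\frac{r\bar q_i}4 .
\]
This contradicts the definition of $W$. Hence $\dim W\le1+c_B^{-1}\log(8KT)$.

Computing the trace in an eigenbasis of $\Sigma_{i,t}$, and using $P_{i,t}\preceq2\Sigma_{i,t}$ on $W$, we get
\[
\tr(P_{i,t}\Sigma_{i,t}^{-1})\le2\dim W+\frac{4\tr P_{i,t}}{\bar q_i}
\le2\dim W+8(1+B^2d)\frac{\bar p_i}{\sum_{j\in\mN(i)}\bar p_j}.
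\]
The last fractions sum to at most $\alpha(G)$ \cite{MS11,ACG17}. The theorem follows from Lemma~\ref{lem:regret} with $\eta^2=\log K/\big(T(K\log(KT)+\alpha(G)d)\big)$.
\end{proof}

\section{Proofs for Section~\ref{sec:red}}

\subsection{Proof of Claim~\ref{claim:game}}
\label{pf:game}
We first restate the two results that we use.

\begin{lemma}[\cite{JNVWY20}]
\label{lem:mip}
From a Turing machine $M$ one can compute a finite two-player game, with a rational and not necessarily uniform question distribution $\mu$ and a predicate $\acc_0$, such that the following holds. If $M$ does not halt, the entangled value is at most $1/2$. If $M$ halts, there are projections $E_{xa}$ on some $\mathbb C^r$ with $\sum_aE_{xa}=\Id$, and with $E_{xa}E_{yb}=0$ whenever $\mu(x,y)>0$ and $\acc_0(x,y,a,b)=0$.
\end{lemma}

The halting case in \cite{JNVWY20} provides a perfect finite-dimensional synchronous strategy. The statement above is the standard algebraic form of such a strategy \cite{PSSTW16,MRV16}.

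\begin{lemma}[Theorem I.2 in \cite{JPY14}]
\label{lem:rep}
There is an absolute constant $c_1>0$ such that every game with independent questions and $|\mA|\ge2$ satisfies
$\val^*(\game^k)\le\big(1-(1-\val^*(\game))^3\big)^{c_1k/\log|\mA|}$.
\end{lemma}

\begin{proof}[Proof of Claim~\ref{claim:game}]
Take the game of Lemma~\ref{lem:mip}. We may assume $|\mA|\ge2$. Label each question with the player who receives it, so that $\mu(x,x)=0$, and let $\mQ$ be the set of all labeled questions. Define $\game$ by $\acc=\acc_0$ on the support of $\mu$, by $\acc(x,x,a,b)=\ind\{a=b\}$, and by $\acc=1$ elsewhere.

If $M$ halts, then $\game$ has perfect projections, after identifying $\mathbb C^r$ with $\R^{2r}$. If $M$ does not halt, every strategy fails with probability at least $1/2$ on some question pair. In that case $\val^*(\game)\le1-1/(2|\mQ|^2)$.

Next compute $\alpha(H(\game))$, which is at most $|\mQ|$. If it equals $|\mQ|$, a maximum independent set is a perfect deterministic strategy, so $M$ halts. We then replace $\game$ by the Mermin--Peres magic square game \cite{Mer90}. Its questions are the six rows and columns of a $3\times3$ array. Its answers are the four sign assignments to that line, with product $+1$ for a row and $-1$ for a column. It accepts if the answers agree on all common cells. This game has perfect projections coming from $\mathbb C^4$, and no assignment to the array satisfies all six conditions. Thus in every case $\alpha(H(\game))\le|\mQ|-1$.

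By Lemma~\ref{lem:rep}, we can compute a rational $b\in(0,1/|\mQ|]$ for which (iii) holds. Tensor products of perfect projections give (ii). An independent set of $H(\game^k)$ projects in each coordinate to an independent set of $H(\game)$. Therefore $1\le\alpha(H(\game^k))\le(|\mQ|-1)^k\le\omega m$, which is (i).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}
We use the Gaussian correlation inequality \cite{Roy14}: the standard Gaussian measure of an intersection of closed, convex, origin-symmetric sets is at least the product of their measures. It lets us keep the losses bounded without losing a factor that grows with $d$.

\begin{proof}
\emph{Contexts.} Let $r$ be the largest multiple of $r_0$ with $r\le d-K$, so that $r\ge d/2$. Taking direct sums, we regard the $E_i$ as projections on $\R^r$. Choose an orthonormal basis of the range of each $E_i$. List all these vectors as $u_1,\dots,u_N$, where $N=mr$, and let $i_s$ be the action to which $u_s$ belongs. The context is
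\[
X=(\zeta u_s,\ e_{i_s})\in\R^r\times\R^K,
\]
padded with zeros. Here $s\in\{1,\dots,N\}$ and $\zeta\in\{\pm1\}$ are independent and uniform, and $e_i$ is a standard basis vector. The context determines $(s,\zeta)$.

\emph{Prior.} For $z\in\R^N$, put $\vartheta_j=\sum_{s:i_s=j}z_su_s$ and $Y_s=\sum_j\ip{u_s}{\vartheta_j}^2$. Then
\begin{equation}
\label{eq:orth}
\ip{u_s}{\vartheta_{i_s}}=z_s,\qquad\ip{u_s}{\vartheta_j}=0\quad\text{if $j$ is adjacent to $i_s$ or $j\in\mN(o)$}.
\end{equation}
For standard Gaussian $z$, we have $\E Y_s=\sum_j\|E_ju_s\|_2^2=m$. By Markov's inequality, the symmetric convex set $\{z:z_s^2+Y_s/m\le64\}$ has measure at least $31/32$. The intersection $\mathcal K$ of these $N$ sets therefore has measure at least $(31/32)^N\ge e^{-N/16}$. We draw $z$ once, from the standard Gaussian conditioned on $\mathcal K$.

\emph{Losses.} Let $\epsilon^2=N/(2^{11}T)$, so that $\epsilon^2\le2^{-11}m^{-2}$. Let the $\xi_{j,t}$ be independent and uniform on $[-1,1]$. Set $\theta_{o,t}=0$, and for $j\ne o$ set
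\[
\theta_{j,t}=\tfrac12\big(\epsilon(1-\xi_{j,t}^2)\vartheta_j,\ (1+\xi_{j,t})\mathbf 1-e_j\big).
\]
At the context $(s,\zeta)$, write $\Delta_j=\epsilon\zeta\ip{u_s}{\vartheta_j}$. The loss of $j\ne o$ is
\[
\tfrac12\ind\{j\ne i_s\}+\tfrac12\big(\xi_{j,t}+(1-\xi_{j,t}^2)\Delta_j\big),
\]
and its mean is $\frac12\ind\{j\ne i_s\}+\Delta_j/3$.

On $\mathcal K$ we have $\Delta_j^2\le64m\epsilon^2\le1/16$. Hence $\xi\mapsto\xi+(1-\xi^2)\Delta_j$ is an increasing bijection of $[-1,1]$, and all losses lie in $[-1/2,1]$. By a change of variables, the Kullback--Leibler divergence of this loss from its version with $\Delta_j=0$ is
\begin{equation}
\label{eq:kl}
\E[-\log(1-2\Delta_j\xi)]\le\tfrac43\Delta_j^2 .
\end{equation}
Here we used $-\log(1-u)\le u+u^2$ for $|u|\le1/2$.

\emph{Regret.} Fix any agent, and let $\pi_t(\cdot|s,\zeta)$ be the law of its action given its history and the context. Let $J$ count the rounds in which it plays outside $\{i_s,o\}$. Each such round has mean loss at least $1/3$. Define $a\in[-1,1]^N$, a function of the history, by
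\[
a_s=\frac1T\sum_{t=1}^T\big(\pi_t(i_s|s,-1)-\pi_t(i_s|s,+1)\big).
\]
Compare the agent with the policy that plays $i_s$ if $\zeta z_s<0$ and $o$ otherwise. That policy has mean loss $-\epsilon\|z\|_1/(6N)$ per round. So the regret, averaged over $z$, is at least
\begin{equation}
\label{eq:reg}
\frac{\epsilon T}{6N}\,\E\Phi+\frac13\,\E J,\qquad\text{where }\Phi=\|z\|_1-\ip az .
\end{equation}

\emph{Information.} Let $\mathbb P$ be the joint law of $z$ and the history. Under $\mathbb P_0$, let the history be generated with $\epsilon=0$, and let $z$ be an independent, unconditioned standard Gaussian.

Suppose the agent plays $i_s$ or $o$. By \eqref{eq:orth}, the mean of $\sum_{j\in S_t}\Delta_j^2$ over $G_t$ is at most $\epsilon^2(z_s^2+\lambda Y_s)\le64\epsilon^2$. For any other action, it is at most $\epsilon^2Y_s\le64m\epsilon^2$. The chain rule and \eqref{eq:kl} give
\[
\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\frac N{16}+\frac{256}3\epsilon^2(T+m\,\E J)=\frac N{16}+\frac N{24}\Big(1+\frac{m\,\E J}T\Big).
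\]
For a standard Gaussian $g$ and any $a_s\in[-1,1]$,
\[
\E e^{-|g|+a_sg}\le\tfrac12+\tfrac12\E e^{-|g|}<0.77<e^{-1/4}.
\]
Since $a$ and $z$ are independent under $\mathbb P_0$, it follows that $\E_{\mathbb P_0}e^{-\Phi}\le e^{-N/4}$. The Donsker--Varadhan inequality now yields
\[
\E\Phi\ge\frac N4-\mathrm{KL}(\mathbb P\|\mathbb P_0)\ge\frac N8-\frac{Nm}{24T}\,\E J .
\]
Thus \eqref{eq:reg} is at least
\[
\frac{\epsilon T}{48}+\Big(\frac13-\frac{\epsilon m}{144}\Big)\E J\ \ge\ \frac{\epsilon T}{48}\ \ge\ \frac{\sqrt{mdT}}{3072},
\]
where the last step uses $N\ge md/2$. Some fixed $z\in\mathcal K$ forces at least this regret.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
\emph{Normalization.} Take matrices $P_{xa}$ as in \eqref{eq:kappa}, with $\rho=1/m$. By continuity, we may assume that they are positive definite. Let $\bar P\preceq\Id$ be their sum. Replacing $\Id/m$ by $\bar P/m$ does not decrease the objective. The resulting expression is invariant under the substitution $P_{xa}\mapsto m\bar P^{-1/2}P_{xa}\bar P^{-1/2}$. So we may assume that
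\[
R_x:=\sum_aP_{xa}\ \text{ satisfies }\ \E_xR_x=\Id,\qquad\text{and we put}\quad Q_{xa}:=\Id+\sum_{j\in\mN(x,a)}P_j .
\]
With $\tau=\tr/d$, it suffices to prove
\[
D:=\E_x\sum_a\tau(P_{xa}Q_{xa}^{-1})\le9\omega^{1/5}.
\]

For families of matrices indexed by $\mQ\times\mA$, we use the inner product $[Y,Z]=\E_x\sum_a\tau(Y_{xa}^\top Z_{xa})$. Define
\[
B_{xa}=R_x^{-1/2}P_{xa}R_x^{-1/2},\qquad F_{xa}=R_x^{1/2}B_{xa}^{1/2},\qquad U_{xa}=Q_{xa}^{-1}F_{xa}.
\]
Then $\sum_aB_{xa}=\Id$; this is the ``pretty good measurement'' of \cite{HW94}. Since $F_{xa}F_{xa}^\top=P_{xa}$,
\[
D=[F,U]=\E_x\sum_a\tau(U_{xa}^\top Q_{xa}U_{xa}).
\]
Each question is a clique, so $Q_{xa}\succeq\Id+R_x$. Consequently,
\begin{equation}
\label{eq:U}
[U,U]\le\E_x\sum_a\tau\big(U_{xa}^\top(\Id+R_x)U_{xa}\big)\le D .
\end{equation}
Let $f(x,y,a,b)=\tau(U_{xa}^\top P_{yb}U_{xa})$. We have $\E_y\sum_bP_{yb}=\Id$, and every rejected pair is an edge. Therefore
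\begin{equation}
\label{eq:f}
\E_{x,y}\sum_{a,b}f\le D,\qquad\E_{x,y}\sum_{a,b:\,\acc=0}f\le\frac Dm .
\end{equation}

\emph{A strategy.} Fix $L>0$ and put $\epsilon=L^{-3}$. Let $S=\E_yR_y^{1/2}$, and let $C_x$ be obtained from $R_x^{1/2}$ by lowering all eigenvalues above $L$ to $L$. Define
\[
Y_{xa}=(S+\epsilon\Id)^{-1}C_xB_{xa}^{1/2},\qquad Z_{xa}=(R_x^{1/2}-C_x)B_{xa}^{1/2},\qquad A_{xa}=L^{-8}Y_{xa}Y_{xa}^\top .
\]
We have $\sum_aA_{xa}=L^{-8}(S+\epsilon\Id)^{-1}C_x^2(S+\epsilon\Id)^{-1}\preceq\Id$. So $(A_{xa})_a$ can be completed to a measurement by enlarging one of its elements. For $\psi=d^{-1/2}\sum_le_l\otimes e_l$ and real symmetric $A,B$, we have $\psi^*(A\otimes B)\psi=\tau(AB)$. Hence $g(x,y,a,b)=\tau(A_{xa}B_{yb})$ satisfies
\begin{equation}
\label{eq:g}
\E_{x,y}\sum_{a,b}g\le1,\qquad\E_{x,y}\sum_{a,b:\,\acc=1}g\le\omega .
\end{equation}

\emph{Three terms.} By construction, $F_{xa}=SY_{xa}+\epsilon Y_{xa}+Z_{xa}$. Thus
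\[
D=[SY,U]+\epsilon[Y,U]+[Z,U].
\]
For the first term, $S=\E_y\sum_bB_{yb}R_y^{1/2}$ gives
\[
[SY,U]=\E_{x,y}\sum_{a,b}\tau\Big(\big(B_{yb}^{1/2}Y_{xa}\big)^\top\big(B_{yb}^{1/2}R_y^{1/2}U_{xa}\big)\Big)\le L^4\,\E_{x,y}\sum_{a,b}\sqrt{gf}.
\]
Split the last sum into accepted and rejected tuples, and apply Cauchy--Schwarz to each part. By \eqref{eq:f} and \eqref{eq:g},
\[
[SY,U]\le L^4\big(\sqrt{\omega D}+\sqrt{D/m}\big)\le2L^4\sqrt{\omega D}.
\]

For the second term, $C_x^2\preceq LR_x^{1/2}$ gives
\[
[Y,Y]=\E_x\tau\big((S+\epsilon\Id)^{-2}C_x^2\big)\le L\,\tau\big((S+\epsilon\Id)^{-2}S\big)\le\frac L{4\epsilon}.
\]
By \eqref{eq:U}, it follows that $\epsilon[Y,U]\le\frac12\sqrt{L\epsilon D}=\sqrt D/(2L)$.

For the third term, note that $(\sqrt u-L)_+^2/(1+u)\le u/L^2$ for $u\ge0$. Cauchy--Schwarz with weight $\Id+R_x$, together with \eqref{eq:U}, gives
\[
[Z,U]\le\sqrt D\Big(\E_x\tau\big((R_x^{1/2}-C_x)^2(\Id+R_x)^{-1}\big)\Big)^{1/2}\le\sqrt D\Big(\frac{\E_x\tau(R_x)}{L^2}\Big)^{1/2}=\frac{\sqrt D}L .
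\]

Altogether, $\sqrt D\le2L^4\sqrt\omega+3/(2L)$. The choice $L=(4\omega)^{-1/10}$ yields $D\le\frac{25}4(4\omega)^{1/5}\le9\omega^{1/5}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Write $H=H(\game^k)$ and $\alpha=\alpha(G)=\alpha(H)+n$. By Claim~\ref{claim:game}(i), we have $\delta m\ge\omega m\ge1$. Hence
\[
n\le2\delta m,\qquad n\le\alpha\le3\delta m .
\]

(a) Put $\rho=\delta/m$. Claim~\ref{claim:game}(iii) and Lemma~\ref{lem:round} give $\kappa_{1/m}(H)\le9\delta^2m$. By \eqref{eq:basic},
\begin{equation}
\label{eq:no}
\kappa_{1/m}(G)\le\kappa_\rho(G)\le\delta^{-1}\kappa_{1/m}(H)+n+1\le11n\le11\alpha .
\end{equation}
For $\lambda=1/m$, apply Theorem~\ref{thm:upper}(a). For $\lambda=0$ and $T\le m^3d$, apply Theorem~\ref{thm:upper}(b) and note that
\[
\rho T\le\delta\sqrt{mdT}\le\sqrt{\alpha dT}.
\]
Both cases follow, since $5\sqrt{11}+1<18$ and $\log K\ge1$.

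(b) Take the perfect projections of $\game^k$, and assign the zero projection to each added vertex. These projections sum to $m\Id$, and any of the $n$ vertices added first can serve as $o$. Lemma~\ref{lem:lower} gives
\[
\mR^*(G,\lambda,d,T)\ge\frac{\sqrt{mdT}}{3072}\ge\frac{\delta^{-1/2}}{5400}\sqrt{\alpha dT}
\]
for all large $d$ and all $T\ge m^3d$. Since $K\le3(|\mQ||\mA|)^k$, we have $K^c\le3e^{bk/40}$. For $k\ge400/b$, therefore,
\begin{equation}
\label{eq:gap}
\delta^{-1/2}\ge e^{bk/20}\ge e^{10}K^c/3\ge5400K^c .
\end{equation}
This proves (b).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}
\begin{proof}
(a) Given $M$, search for $k\ge400/b$ such that $K^c>18\phi(K)\sqrt{\log K}$. The search ends because $K\to\infty$ with $k$. By Theorem~\ref{thm:main}, an approximation of $\Gamma(G,1/m)$ is at least $K^c\sqrt{\alpha(G)}$ if $M$ halts. Otherwise it is at most $18\phi(K)\sqrt{\alpha(G)\log K}$. It would thus decide the halting problem. The same two bounds hold for the iterated upper limit.

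(b) Write $y=T/(m^3d)$, so that $d^{1-\beta}T^\beta=dm^{3\beta}y^\beta$. If $M$ halts, Lemma~\ref{lem:lower} at $y=1$ gives
\[
\Gamma_\beta(G)\ge m^{2-3\beta}/3072 .
\]

Suppose that $M$ does not halt. We apply Theorem~\ref{thm:upper}(b) in three ways.
\begin{itemize}
\item Take $\rho=(d/T)^{1/3}$ and use $\kappa_\rho\le1/\rho$. If $T<d$, use the trivial bound $2T$ instead.
\item Let $\rho\to0$ and use $\kappa_\rho\le m+n+1\le3m$, which follows from a partition into cliques.
\item Take $\rho=\delta/m$ and use $\kappa_\rho\le22\delta m$, which follows from \eqref{eq:no}.
\end{itemize}
Together these give
\[
\mR^*(G,0,d,T)\le24\,dm^2\sqrt{\log K}\,\min\big\{y^{2/3},\ y^{1/2},\ \delta y+\sqrt{\delta y}\big\}.
\]
Let $\iota=\frac12\min\{\frac23-\beta,\beta-\frac12\}>0$. The first term of the minimum is at most $\delta^\iota y^\beta$ for $y\le\delta^{1/2}$. The second is at most $\delta^\iota y^\beta$ for $y\ge\delta^{-1/2}$. In between, the third is at most $2\sqrt{\delta y}\le2\delta^{1/3}y^\beta\le2\delta^\iota y^\beta$. By \eqref{eq:gap},
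\[
\Gamma_\beta(G)\le48\,\delta^\iota m^{2-3\beta}\sqrt{\log K}\le48\,K^{-2c\iota}m^{2-3\beta}\sqrt{\log K}.
\]
For large $k$, the bounds in the halting and non-halting cases differ by a factor greater than $\phi(K)$. Such a $k$ can be found by search, and we conclude as in (a).
\end{proof}

\end{document}
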